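\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Banded covariance matrix estimation for stationary time series:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rate found by
Xiao and Wu [\emph{Ann. Statist.} \textbf{40} (2012) 466--493] for banded
and tapered covariance matrix estimates of stationary processes. Their
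argument rests on a multiscale large deviation inequality for quadratic
forms. We replace it by one estimate for the effect of a single innovation
on a block of the quadratic form, taken in the maximum norm over
frequencies. The proof also removes the two conditions that tie a
polynomial bandwidth to the moment order and to the decay of dependence.
It allows logarithmic decay and gives a smaller constant.
\end{abstract}

\section{Introduction}\label{sec:intro}

It has been known since \citet{toeplitz1911} that the spectrum of a matrix
with constant diagonals is governed by the Fourier series of its entries;
see \citet{grenander1958}. The covariance matrix of a stationary time
series is of this kind. If $(X_t)_{t\in\Z}$ is stationary with mean zero
and autocovariances $\gamma_k=\E(X_0X_k)$, then $(X_1,\ldots,X_T)$ has
covariance matrix $\Sigma_T=(\gamma_{s-t})_{1\le s,t\le T}$. Linear
prediction and related procedures call for an estimate of this matrix from
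a single path. Substituting the sample autocovariances
\[
\hat\gamma_k=\frac1T\sum_{t=|k|+1}^{T}X_{t-|k|}X_t
\]
at every lag does not give consistency in operator norm, so one discards
the lags beyond a bandwidth $B_T$ and may downweight the others.

Estimates of this type were studied by \citet{wupourahmadi2009} and
\citet{mcmurry2010}. Adding up the errors lag by lag bounds their random
error by $O_P(B_T/\sqrt T)$. \citet{xiaowu2012} passed to the frequency
domain and obtained the order $\sqrt{B_T\log B_T/T}$, which they showed
cannot be improved in general. This bound, their Theorem~4, is the main
result of that paper. It assumes only $p>4$ moments and polynomial decay
of the physical dependence measures of \citet{wu2005}.

Their proof takes a union bound over about $B_T$ frequencies. With so few
moments, this requires a very accurate tail bound at each frequency, which
is their Theorem~10. That theorem depends on an approximation lemma for
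quadratic forms (their Lemma~9, proved in a supplement), on $m$-dependent
approximations at about $\log\log T$ scales (Lemma~11), and on a nested
recursion for tail probabilities (Lemma~12). Along the way it invokes two
inequalities of \citet{nagaev1979} and one of \citet{haeusler1984}.

The closest later work that we know also relies on tail bounds of Nagaev
type. \citet{wuzaffaroni2015} bound the moments of the maximum deviation
of a spectral density estimate by adapting the proof of that Theorem~10.
\citet[Proposition~4.3]{zhangwu2021} and
\citet[Proposition~3.1]{wang2026} give such tail bounds, uniformly in
frequency, for high-dimensional series. Distributional approximations for
the maximum over a grid of frequencies are available under stronger
assumptions; see \citet{liuwu2010} and \citet{kreiss2024}.

In this paper we prove the theorem of Xiao and Wu without a tail bound of
that accuracy. We regard the values of the quadratic form at all the
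frequencies as one vector, and estimate its moments in the maximum norm.
This loses a power of $\log B_T$, which is too much for the leading term.
It is harmless for the two error terms, namely the contribution of distant
innovations and the chance that some block of length $B_T$ is large. When
these have been removed, three sums of independent variables remain, and a
union bound over frequencies is applied only to their exponential tails.
The argument uses a single block length and no recursion. Everything
beyond textbook facts is proved below.

The individual tools are not new. The reduction to quadratic forms is that
of \citet{xiaowu2012}. Replacing the maximum norm on $\R^N$ by the
$\ell^r$ norm with $r\approx\log N$ is Nemirovski's device
[see \citet{duembgen2010}]. \citet{zhangwu2017,zhangwu2021} combined it
with physical dependence measures to handle maxima over the components of
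a vector time series. Other sources are given where they are used. Our
contribution is to apply this device across frequencies, to the error
terms alone, and to arrange the blocking so that one estimate
(Lemma~\ref{lem:block}) supplies all the moment bounds.

Section~\ref{sec:banded} states the theorem and reduces it to a bound for
quadratic forms. Section~\ref{sec:moment} proves two moment inequalities,
from which Section~\ref{sec:quad} derives that bound.
Section~\ref{sec:conclusion} contains closing comments.

Our notation is as follows. The operator norm of a real symmetric matrix
$A$ is $\lambda(A)$. The $\ell^r$ norm of $x\in\R^N$ is $|x|_r$,
$1\le r\le\infty$. For a random vector $V$ we put
\[
\|V\|_q=(\E|V|_\infty^q)^{1/q}\quad\mbox{and}\quad \E_0V=V-\E V,
\]
and $V\in\LL^q$ means that $\|V\|_q<\infty$. Note that the maximum over
coordinates is inside the expectation. By Jensen's inequality, conditional
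expectations do not increase $\|\cdot\|_q$ for $q\ge1$. Constants in
$O(\cdot)$ may depend on $p$ and on the law of the process.

\section{Banded and tapered covariance matrix estimates}\label{sec:banded}

We work with processes $X_t=g(\varepsilon_t,\varepsilon_{t-1},\ldots)$,
where $g$ is measurable and the innovations $\varepsilon_t$ are i.i.d. Let
$(\varepsilon_t')$ be an independent copy of $(\varepsilon_t)$. If $V$ is a
function of the innovations, $V^{(k)}$ denotes the same function evaluated
with $\varepsilon_k'$ in place of $\varepsilon_k$. The physical dependence
measures and their tail sums are
\[
\delta_q(t)=\|X_t-X_t^{(0)}\|_q,\qquad
\Theta_q(m)=\sum_{t\ge m}\delta_q(t),\qquad \Theta_q=\Theta_q(0).
\]
They are nondecreasing in $q$. Moreover, $\delta_q(t)=0$ for $t<0$, and
$\|X_t-X_t^{(k)}\|_q=\delta_q(t-k)$.

Let $K$ be an even function that vanishes outside $[-1,1]$, with $K(0)=1$
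and $|K|\le1$. For an integer bandwidth $1\le B_T<T$, the tapered estimate
is
\[
\hat\Sigma_{T,B_T}
=\bigl[K\bigl((s-t)/B_T\bigr)\hat\gamma_{s-t}\bigr]_{1\le s,t\le T}.
\]
The banded estimate corresponds to $K(x)=\one_{\{|x|\le1\}}$. We have
$\E\hat\gamma_k=(1-|k|/T)\gamma_k$, and the operator norm of a symmetric
matrix is at most its largest absolute row sum. Hence
\begin{equation}\label{eq:bias}
\lambda(\E\hat\Sigma_{T,B_T}-\Sigma_T)\le b_T:=
2\sum_{k=1}^{B_T}\Bigl[1-K\Bigl(\frac{k}{B_T}\Bigr)\Bigr]|\gamma_k|
+\frac2T\sum_{k=1}^{B_T}k|\gamma_k|+2\sum_{k=B_T+1}^{T-1}|\gamma_k|.
\end{equation}

For the random part of the error we use Toeplitz's bound on a grid. The
size of the grid will matter only through its logarithm, so a crude
discretization is enough.

\begin{lemma}\label{lem:toeplitz}
Let $B\ge7$ be an integer, and let $h_k=h_{-k}$ be real numbers that
vanish for $|k|>B$. Put $h(\theta)=\sum_kh_k\cos(k\theta)$ and
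$\theta_l=2\pi l/B^3$. Then
\[
\lambda\bigl((h_{s-t})_{1\le s,t\le T}\bigr)
\le(1-2\pi/B)^{-1}\max_{1\le l\le B^3}|h(\theta_l)|.
\]
\end{lemma}

\begin{proof}
Let $M=\max_\theta|h(\theta)|$. For $x\in\R^T$,
\[
\Bigl|\sum_{s,t}h_{s-t}x_sx_t\Bigr|
=\biggl|\frac1{2\pi}\int_0^{2\pi}
\Bigl|\sum_tx_te^{it\theta}\Bigr|^2h(\theta)\,d\theta\biggr|
\le M|x|_2^2,
\]
so the operator norm is at most $M$. The Fourier coefficients of $h$
satisfy $|h_k|\le M$, whence $|h'|\le B(B+1)M\le2B^2M$. Every $\theta$ is
within $\pi/B^3$ of some $\theta_l$ modulo $2\pi$. Therefore
$M\le\max_l|h(\theta_l)|+2\pi M/B$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\E X_t=0$, and suppose that $X_t\in\LL^p$ and $\Theta_p<\infty$ for
some $p>4$. If
\begin{equation}\label{eq:cond}
B_T\to\infty,\qquad \Theta_4(B_T)\sqrt{\log B_T}\to0,\qquad
\frac{B_T(\log B_T)^{3p/(p-4)}}{T}\to0,
\end{equation}
then
\begin{equation}\label{eq:main}
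\lim_{T\to\infty}P\biggl[\lambda(\hat\Sigma_{T,B_T}-\Sigma_T)
\le65\,\Theta_4^2\sqrt{\frac{B_T\log B_T}{T}}+b_T\biggr]=1.
\end{equation}
\end{theorem}

\begin{proof}
Write $B=B_T$, and let $Q_T$ be the random vector with coordinates
\[
Q_{T,l}=\sum_{s,t=1}^TK\bigl((s-t)/B\bigr)\cos\bigl((s-t)\theta_l\bigr)
X_sX_t,\qquad 1\le l\le B^3.
\]
In Lemma~\ref{lem:toeplitz} take $h_k=K(k/B)\,\E_0\hat\gamma_k$, so that
$h(\theta_l)=T^{-1}\E_0Q_{T,l}$. For large $T$ we get
\[
\lambda(\hat\Sigma_{T,B}-\E\hat\Sigma_{T,B})
\le\frac{65}{64}\,T^{-1}|\E_0Q_T|_\infty .
\]
By Theorem~\ref{thm:quad} below,
$|\E_0Q_T|_\infty\le64\,\Theta_4^2\sqrt{TB\log B}$ with probability
tending to one. Adding \eqref{eq:bias} gives \eqref{eq:main}.
\end{proof}

The next statement contains Theorem~4 of \citet{xiaowu2012}, with its
constant.

\begin{corollary}\label{cor:xw}
Let $\E X_t=0$, $X_t\in\LL^p$ and $\Theta_p(m)=O(m^{-\alpha})$, where
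$p>4$ and $\alpha>0$. Suppose that $B_T\to\infty$ and $B_T=O(T^\gamma)$
for some $0<\gamma<1$. With $c_p=(p+4)e^{p/4}\Theta_4^2$,
\begin{equation}\label{eq:xw}
\lim_{T\to\infty}P\biggl[\lambda(\hat\Sigma_{T,B_T}-\Sigma_T)
\le12c_p\sqrt{\frac{B_T\log B_T}{T}}+b_T\biggr]=1.
\end{equation}
For the banded estimate with $B_T\asymp(T/\log T)^{1/(2\alpha+1)}$,
\begin{equation}\label{eq:rate}
\lambda(\hat\Sigma_{T,B_T}-\Sigma_T)
=O_P\bigl[(\log T/T)^{\alpha/(2\alpha+1)}\bigr].
\end{equation}
\end{corollary}

\begin{proof}
The hypotheses imply $\Theta_p<\infty$ and \eqref{eq:cond}. Since
$12(p+4)e^{p/4}>96e>65$, \eqref{eq:xw} follows from \eqref{eq:main}. For
the banded estimate the first sum in \eqref{eq:bias} vanishes. The
covariance bound \eqref{eq:cov} below then gives
$b_T=O(B_T/T+B_T^{-\alpha})$. With the stated bandwidth, $B_T^{-\alpha}$
and $\sqrt{B_T\log B_T/T}$ both have the order in \eqref{eq:rate}, and
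$B_T/T$ is smaller.
\end{proof}

\begin{remark}
Xiao and Wu assume in addition that
\[
\gamma<\alpha p/2\quad\mbox{and}\quad(1-2\alpha)\gamma<(p-4)/p.
\]
Both conditions arise when the polynomial terms of their tail bound are
multiplied by the number of frequencies. For the bandwidth in
\eqref{eq:rate}, the second one forces $\alpha>1/(p-2)$.
Corollary~\ref{cor:xw} holds for every $\alpha>0$. When
$B_T=O(T^\gamma)$ with $\gamma<1$, Theorem~\ref{thm:main} needs no more
decay than $\Theta_p<\infty$ and $\Theta_4(m)=o((\log m)^{-1/2})$.
\end{remark}

\section{Moment inequalities in the maximum norm}\label{sec:moment}

Random vectors in this section take values in $\R^N$. For $q\ge2$ define
$\kappa_q=\kappa_q(N)>0$ by
\[
\kappa_q^2=\tfrac12q(r-1)N^{2/r},\qquad\mbox{where } r=q+\log N.
\]
We shall use two facts about these constants:
\begin{equation}\label{eq:kappa}
\kappa_q^2\le\tfrac12e^2q(q+\log N);\qquad
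\kappa_2=1\mbox{ and }\kappa_4=\sqrt6\quad\mbox{if }N=1.
\end{equation}
Up to the value of the constant, Lemma~\ref{lem:mart} is a standard
inequality for martingales in smooth spaces [\citet{pinelis1994}]. The
proof we include follows the Taylor expansion method of \citet{rio2009}
and \citet{dedecker2015}.

\begin{lemma}\label{lem:mart}
If $q\ge2$ and $D_1,\ldots,D_n\in\LL^q$ are martingale differences, then
\[
\|D_1+\cdots+D_n\|_q^2\le\kappa_q^2\sum_{k=1}^n\|D_k\|_q^2.
\]
\end{lemma}

\begin{proof}
Put $c=q(r-1)/2$ and $\nu(V)=(\E|V|_r^q)^{1/q}$. Since
$\|V\|_q\le\nu(V)\le N^{1/r}\|V\|_q$, it suffices to show that
\begin{equation}\label{eq:smooth}
\nu(U+D)^2\le\nu(U)^2+c\,\nu(D)^2
\qquad\mbox{if } U,D\in\LL^q\mbox{ and }\E(D\mid U)=0.
\end{equation}
For $x,y\in\R^N$ let $\psi(u)=\sum_l|x_l+uy_l|^r$ and
$\phi(u)=\psi(u)^{q/r}=|x+uy|_r^q$. The function $\phi$ is twice
continuously differentiable. This is clear if $\psi$ has no zero, and if
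$\psi(u_0)=0$ then $\phi(u)=|u-u_0|^q|y|_r^q$. Using $q/r\le1$ and then
H\"older's inequality, we have, wherever $\psi>0$,
\[
\phi''\le\frac qr\,\psi^{q/r-1}\psi''\le2c\,|x+uy|_r^{q-2}|y|_r^2 .
\]
Also $\phi'(0)$ is linear in $y$, and
$|\phi'(0)|\le q|x|_r^{q-1}|y|_r$. It therefore has mean zero when
$(x,y)=(U,D)$. Taking expectations in Taylor's formula and applying
H\"older's inequality again,
\[
\nu(U+D)^q\le\nu(U)^q+2c\,\nu(D)^2\int_0^1(1-u)\,\nu(U+uD)^{q-2}\,du.
\]
Jensen's inequality gives $\nu(U)\le\nu(U+D)$, and convexity then gives
$\nu(U+uD)\le\nu(U+D)$ for $0\le u\le1$. So the right-hand side is at most
$\nu(U+D)^{q-2}[\nu(U)^2+c\,\nu(D)^2]$, and \eqref{eq:smooth} follows.
\end{proof}

We apply the lemma to the usual projections. Let
$\HH_k=\E(\,\cdot\mid\varepsilon_k,\varepsilon_{k+1},\ldots)$ and
$\PP_k=\HH_k-\HH_{k+1}$. Suppose that $V\in\LL^q$, $q\ge2$, is a function
of the innovations up to some finite time. Then $\HH_kV=\E V$ for large
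$k$, and $\HH_kV\to V$ in $\LL^q$ as $k\to-\infty$ by martingale
convergence. Thus $\E_0V=\sum_k\PP_kV$, and the terms are martingale
differences when taken in order of decreasing $k$. Furthermore,
$\HH_kV^{(k)}=\HH_{k+1}V$, so $\PP_kV=\HH_k(V-V^{(k)})$; this is the
coupling argument of \citet{wu2005}. Consequently
\begin{equation}\label{eq:proj}
\|\E_0V\|_q^2\le\kappa_q^2\sum_{k\in\Z}\|\PP_kV\|_q^2
\quad\mbox{and}\quad \|\PP_kV\|_q\le\|V-V^{(k)}\|_q.
\end{equation}
In particular $\|\PP_jX_t\|_2\le\delta_2(t-j)$. By orthogonality,
$\gamma_k=\sum_j\E[(\PP_jX_0)(\PP_jX_k)]$ when $\E X_t=0$. This yields the
bound used in Corollary~\ref{cor:xw}: for $m\ge0$,
\begin{equation}\label{eq:cov}
\sum_{k\ge m}|\gamma_k|\le\sum_{k\ge m}\sum_{j\ge0}
\delta_2(j)\delta_2(j+k)\le\Theta_2\,\Theta_2(m).
\end{equation}
To evaluate the sum in \eqref{eq:proj} we shall use the following fact. If
$I\subset\Z$ has at most $n$ elements and $m\ge0$, then
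\begin{equation}\label{eq:conv}
\sum_{k\in\Z}\biggl(\sum_{s\in I,\ s-k\ge m}\delta_q(s-k)\biggr)^2
\le n\,\Theta_q(m)^2.
\end{equation}
Indeed, each inner sum is at most $\Theta_q(m)$, and their total over $k$
is at most $n\Theta_q(m)$.

The next lemma is the only estimate for quadratic forms that we need. For
$N=1$ its proof is a familiar calculation; compare
\citet[Proposition~1]{liuwu2010} and the proof of Lemma~10 in
\citet{wuzaffaroni2015}.

\begin{lemma}\label{lem:block}
Let $q\ge4$, $X_t\in\LL^q$, $\E X_t=0$ and $\Theta_q<\infty$. Let
$Z=\sum_{s,t\in I}c_{s,t}X_sX_t$, where $I\subset\Z$ has at most $n$
elements and $c_{s,t}=c_{t,s}\in[-1,1]^N$. Then
\begin{align}
\|\PP_kZ\|_{q/2}&\le2\kappa_q\sqrt n\,\Theta_q\sum_{s\in I}\delta_q(s-k),
\qquad k\in\Z,\label{eq:influence}\\
\|\E_0Z\|_{q/2}&\le2\kappa_{q/2}\kappa_q\,n\,\Theta_q^2.\label{eq:block}
\end{align}
\end{lemma}

\begin{proof}
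The vector $L_s=\sum_{t\in I}c_{s,t}X_t$ has mean zero, and
$\|L_s-L_s^{(k)}\|_q\le\sum_{t\in I}\delta_q(t-k)$. By \eqref{eq:proj} and
\eqref{eq:conv} with $m=0$,
\[
\|L_s^{(k)}\|_q=\|L_s\|_q\le\kappa_q\sqrt n\,\Theta_q.
\]
Since the coefficients are symmetric,
\[
Z-Z^{(k)}=\sum_{s\in I}\bigl(X_s-X_s^{(k)}\bigr)\bigl(L_s+L_s^{(k)}\bigr).
\]
The Cauchy--Schwarz inequality and the second part of \eqref{eq:proj} now
give \eqref{eq:influence}. Summing its square over $k$ by \eqref{eq:conv},
and using the first part of \eqref{eq:proj} with exponent $q/2$, gives
\eqref{eq:block}.
\end{proof}

\section{Maximum deviations for quadratic forms}\label{sec:quad}

We now consider $N$ banded quadratic forms at once, written as the vector
\[
Q_T=\sum_{s,t=1}^Ta_{s,t}X_sX_t,\qquad a_{s,t}=a_{t,s}\in[-1,1]^N,\qquad
a_{s,t}=0\mbox{ if }|s-t|>B_T.
\]
Both $N$ and the coefficients may depend on $T$.

Blocking and truncation are standard for such forms; see
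\citet{liuwu2010}. Those authors, like \citet{xiaowu2012}, first replace
each $X_t$ by a conditional expectation. We instead condition each block
of $Q_T$ as a whole. This simply deletes some of the projections of the
block, so \eqref{eq:influence} bounds the error directly. Conditioning the
products rather than their factors also appears in \citet{zhang2025}. The
last step of the proof is the truncated exponential moment argument of
\citet{fuk1971}.

\begin{theorem}\label{thm:quad}
Under the assumptions of Theorem~\ref{thm:main}, if $N\le B_T^3$, then
\[
\lim_{T\to\infty}
P\Bigl[|\E_0Q_T|_\infty>64\,\Theta_4^2\sqrt{TB_T\log B_T}\Bigr]=0.
\]
\end{theorem}

\begin{proof}
If $\Theta_4=0$, then $X_t=0$ almost surely by \eqref{eq:proj}, so we may
assume $\Theta_4>0$. Write
\[
B=B_T,\qquad x=\Theta_4^2\sqrt{TB\log B},\qquad y=3x/\log B.
\]
By \eqref{eq:kappa}, $\kappa_q(N)=O(\sqrt{\log B})$ for each fixed $q$.

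For $1\le j\le\lceil T/B\rceil$, let $Z_j$ be the sum of the terms of $Q_T$
with $(j-1)B<\max(s,t)\le jB$. Then $Z_j$ is a form as in
Lemma~\ref{lem:block}, with $n=2B$ and index set
\[
I_j=\{1\le s\le T:(j-2)B<s\le jB\}.
\]
No index belongs to more than two of these sets. Put $k_j=(j-3)B+1$ and
decompose
\begin{equation}\label{eq:decomp}
\E_0Q_T=\sum_jW_j+R,\qquad W_j=\HH_{k_j}\E_0Z_j,\qquad
R=\sum_j(Z_j-\HH_{k_j}Z_j).
\end{equation}
The vector $W_j$ has mean zero and is a function of the $\varepsilon_k$
with $(j-3)B<k\le jB$. Hence the $W_j$ are independent as $j$ runs through
a residue class modulo~$3$.

\emph{Step 1: the remainder is negligible.} Since
$\HH_k\HH_m=\HH_{\max(k,m)}$, we have
\[
\PP_kR=\sum_{j:\,k_j>k}\PP_kZ_j.
\]
If $k_j>k$ and $s\in I_j$, then $s-k\ge B$. So \eqref{eq:influence} with
$q=4$ gives
\[
\|\PP_kR\|_2\le4\kappa_4\sqrt{2B}\,\Theta_4
\sum_{1\le s\le T,\ s-k\ge B}\delta_4(s-k).
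\]
As $\E R=0$, it follows from \eqref{eq:proj}, \eqref{eq:conv} and
\eqref{eq:cond} that
\[
\|R\|_2\le4\kappa_2\kappa_4\sqrt{2TB}\,\Theta_4\,\Theta_4(B)
=O\bigl(x\,\Theta_4(B)\sqrt{\log B}\bigr)=o(x).
\]
Thus $P(|R|_\infty>x)\to0$.

\emph{Step 2: no block is large.} Let $A$ be the event that
$|W_j|_\infty\le y$ for all $j$. By \eqref{eq:block} with $q=p$, we have
$\|W_j\|_{p/2}\le\|\E_0Z_j\|_{p/2}=O(B\log B)$, uniformly in $j$. Markov's
inequality and \eqref{eq:cond} give
\[
P(A^c)=O\biggl[\frac TB\Bigl(\frac{B\log B}{y}\Bigr)^{p/2}\biggr]
=O\biggl[\Bigl(\frac BT\Bigr)^{(p-4)/4}(\log B)^{3p/4}\biggr]\to0.
\]

\emph{Step 3: the leading term.} Fix a coordinate, a sign, and a residue
class $J$ of block indices modulo~$3$. For $j\in J$, let $w_j$ be that
coordinate of $W_j$ multiplied by that sign. Apply \eqref{eq:block} to the
same coordinate of $Z_j$, now with $q=4$ and in dimension one. By
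\eqref{eq:kappa}, this gives $\E w_j^2\le96B^2\Theta_4^4$, with no
logarithmic factor. The class $J$ has at most $T/(3B)+1$ elements, so once
$T\ge96B$,
\[
\sum_{j\in J}\E w_j^2\le33\,TB\,\Theta_4^4=\tfrac{11}3\,y^2\log B.
\]
For every real $u$ we have $e^u\one_{\{|u|\le1\}}\le1+u+u^2$. The $w_j$ are
independent with mean zero, and $21x/y=7\log B$. Therefore
\begin{align*}
P\biggl(A\cap\Bigl\{\sum_{j\in J}w_j>21x\Bigr\}\biggr)
&\le B^{-7}\prod_{j\in J}\E\bigl[e^{w_j/y}\one_{\{|w_j|\le y\}}\bigr]\\
&\le B^{-7}\prod_{j\in J}\bigl(1+y^{-2}\E w_j^2\bigr)\le B^{-10/3}.
\end{align*}
There are at most $6B^3$ choices of coordinate, sign and class. Hence
\[
P\biggl(A\cap\Bigl\{\Bigl|\sum_jW_j\Bigr|_\infty>63x\Bigr\}\biggr)
\le6B^{-1/3}.
\]
By \eqref{eq:decomp} and the first two steps,
\[
P(|\E_0Q_T|_\infty>64x)\le P(|R|_\infty>x)+P(A^c)+6B^{-1/3}\to0.\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:quad} takes the place of Theorem~10 of \citet{xiaowu2012}
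in the proof of the convergence rate. It does not recover the polynomial
tail bound for a single quadratic form given there, which is of separate
interest.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The rate $\sqrt{B_T\log B_T/T}+b_T$ follows from three applications of
Lemma~\ref{lem:block}. Two are in the maximum norm over frequencies and
dispose of the error terms. The third is at a single frequency and
determines the constant. We have not revisited the other results of
\citet{xiaowu2012}, on lower bounds, on the unregularized sample covariance
matrix and on thresholding. Nor have we tried to optimize the constant
$65$ or the logarithmic factors in \eqref{eq:cond}. A rate of decay for
the dependence measures enters the proof of Theorem~\ref{thm:main} only in
Step~1, and we do not know whether $\Theta_p<\infty$ alone would suffice.

\end{document}
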